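\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The contraction rate of Markov chain gradient descent]
{The Sharp Contraction Rate of Markov Chain Gradient Descent in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Markov chain, Stochastic gradient descent, Mixing time, Relaxation time,
Random products of projections}
\subjclass[2020]{62L20, 60J20, 90C25, 68Q32}

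\begin{document}

\begin{abstract}
We determine, up to absolute constants, how fast Markov chain gradient descent
contracts in a Hilbert space when the losses are smooth and convex and only their mean
is strongly convex. For a normalized step size $h\le1$ and condition number
$1/\alpha$, the worst-case time scale is
\[
\frac1{\alpha h}+\frac{h\,\trel^2}{\alpha}+h\,\tmix^2 ,
\]
where $\trel$ and $\tmix$ are the relaxation time and the mixing time of the chain.
The mixing time therefore does not multiply the condition number. It is also absent
from the leading noise term. Each of the three terms is attained by quadratic losses
along a reversible chain. For such problems the two squared terms are an effect of
infinite dimension: in dimension $N$ the time scale is
$O(\tmix+\alpha^{-1}(h^{-1}+\trel)\log 2N)$.
\end{abstract}
\maketitle

\section{Motivation}
Error bounds for gradient descent along a Markov chain are usually expressed through
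the mixing time. Roy and Saminger-Platz \cite{RS} give such a bound in a Hilbert
space, for quadratic losses that are strongly convex at every single sample. Their
setting leads to three questions. (i) How fast does the algorithm converge if only the
mean loss is strongly convex and the step size is not adapted to the chain? (ii) Is
this rate set by the mixing time or by the spectral gap? (iii) Does the algorithm
behave differently in a Hilbert space than in finite dimension? We answer them in turn
by an upper bound, a matching lower bound and a finite-dimensional comparison.

\section{Introduction}
Smale and Yao \cite{SY} analyzed stochastic gradient descent in Hilbert spaces for
independent samples. The Markov version in \cite{RS} has error of order
$\sqrt{\tmix/t^\theta}$ for steps proportional to $t^{-\theta}$, and \cite{RS2} treats
other mixing coefficients. These papers assume $\kappa\le\nabla^2V_z\le\eta$ for every
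sample $z$. Each step is then a strict contraction, whatever the chain does. The
assumption excludes unregularized least squares and projection methods, in which a
sample gives curvature in some directions only.

Suppose instead that only the mean loss is $\kappa$-strongly convex, and put
$\alpha=\kappa/\eta$ and $h=\eta\gamma$ for a step size $\gamma$. A standard technique,
used for instance by Duchi et al.\ \cite{DAJJ}, compares the iterate with its value one
mixing time earlier. Finite-time results for Markovian stochastic approximation
typically need $h$ to be at most of order $1/\tmix$, and give a contraction time no
better than $\tmix/\alpha$; see \cite{SrY,DMNSW,MPWB,Even} and the recent
high-probability bounds of \cite{SCA}. Bresler et al.\ \cite{BJNNW} prove that
$\tmix/\alpha$ is optimal for least squares if chains are classified by their mixing
time alone, and they attain it up to logarithms by discarding samples. Acceleration is
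possible with batching, under a uniform relative bound on the gradient noise
\cite{Bez}. For steps that are not small, the classical tool is the persistent
excitation argument of adaptive filtering \cite{SM,Guo}. Applied to quadratic losses on
windows of one mixing time, it yields $1/(\alpha h)+h\tmix^2/\alpha$ up to logarithms.
In all these bounds the mixing time multiplies a power of the condition number.

We show that the correct time scale, for every $h\in(0,1]$, is
\begin{equation}\label{eq:T}
T(h)=T(h;\trel,\tmix),\qquad
T(h;r,m)=\frac1{\alpha h}+\frac{hr^2}{\alpha}+hm^2 .
\end{equation}
The upper bound holds for all smooth convex losses and all initial distributions. It
needs no reversibility and has no logarithmic or dimensional factor. The best constant
step gives
\[
\min_hT(h)\asymp\frac{\trel}{\alpha}+\frac{\tmix}{\sqrt\alpha},
\]
which improves on $\tmix/\alpha$ by a factor of order
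$\min\{\tmix/\trel,\alpha^{-1/2}\}$. With gradient noise of size $\sigma$, the leading
error is $\sigma\sqrt{\trel\gamma/\kappa}$. It is known in finite dimension that the
leading error depends on the chain through an asymptotic variance \cite{MPWB}. Our main
contribution is the time scale \eqref{eq:T}.

We prove that no term of \eqref{eq:T} can be improved, even for reversible chains. On a
suitable expander, with bounded relaxation time and condition number $5/4$, the
algorithm needs order $h\tmix^2$ steps for each halving of the error. On a hypercube it
can need order $h\trel^2/\alpha$ steps. For quadratic losses and reversible chains,
neither slowdown is possible in any fixed dimension.

The upper bound rests on an alternative. If the iterate moves far during one mixing
time, it loses a definite part of its norm. Otherwise it stays correlated with a fixed
vector, and we can test it against a slower deterministic gradient path, using only the
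relaxation time. Additive noise is handled by the classical Poisson equation method
\cite{BMP}. The lower bounds use the familiar fact that slowly turning projections
almost preserve norms, which also underlies \cite{KP} and the autoregressive example of
\cite{BJNNW}. The difficulty is to produce this effect along a reversible chain. For
this we borrow two devices from operator algebras. The first is averaging along rays of
a tree, as in property A \cite{Yu}, combined with lifting from graphs of large girth
\cite{WY}. The second is a family of isometries with orthogonal ranges \cite{Cuntz}.

Section \ref{sec:prelim} defines the two time scales of a chain. Section \ref{sec:main}
states and proves the main results, and Section \ref{sec:app} applies them. The
standard facts that we use are listed in Appendix \ref{app}. Throughout, $C$ is an
absolute constant that may change from line to line.

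\section{Preliminaries on Markov chains}\label{sec:prelim}
Let $(z_t)_{t\ge1}$ be a time-homogeneous Markov chain on a standard Borel space $Z$,
with kernel $P$ and stationary distribution $\rho$. Put
\[
d(k)=\sup_{z\in Z}\|P^k(z,\cdot)-\rho\|_{\mathrm{TV}} .
\]
For $k\ge1$ let $\varrho_k$ be the norm of $P^k$ on the mean-zero functions in
$L^2(\rho)$, and let $\varrho_0=1$. By expansion in an orthonormal basis, the same norm
bound holds for functions with values in a separable Hilbert space.

\begin{definition}
The mixing time and the relaxation time are
\[
\tmix=\min\{k\ge1:d(k)\le\tfrac14\},\qquad \trel=\sum_{k\ge0}\varrho_k .
\]
\end{definition}

We assume $\tmix<\infty$. Then $1\le\trel\le7\tmix$ by Lemma \ref{lem:mix}. For a
reversible chain $\varrho_k=\varrho_1^k$, so $\trel=1/(1-\varrho_1)$ is the usual
inverse of the absolute spectral gap. In general $\trel$ is comparable to the inverse
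of the pseudo-spectral gap of \cite{Paulin}. The ratio $\tmix/\trel$ can be large: a
lazy walk on $\{1,\dots,n\}$ with fixed nonzero drift has $\trel\asymp1$ and
$\tmix\asymp n$.

\subsection{Examples}\label{sec:examples}
The lower bounds use three chains, each with uniform stationary distribution.

\emph{(a) The lifted walk} of Diaconis, Holmes and Neal \cite{DHN} lives on
$\mathbb Z_{2n}$, $n\ge2$. It jumps from $z$ to $-z$ with probability $1/n$, and
otherwise moves to $z+1$. Consider $2n$ steps from $z$. A path with a single jump, at
step $j$, ends at $1-z-2j$ and has probability at least $1/(16n)$. For $1\le k\le n$
there are at least $n$ paths with exactly two jumps, $k$ steps apart. Each ends at
$z-2k$ and has probability at least $1/(16n^2)$. Hence $P^{2n}(z,\cdot)\ge\rho/8$, and
both $\tmix$ and $\trel$ are at most $Cn$.

\emph{(b) The noisy cube} lives on $\{-1,1\}^n$. At each step, every coordinate is
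independently replaced by a fresh uniform sign with probability $1/r$. This chain is
reversible, with eigenvalues $(1-1/r)^k$, so $\trel=r$. Waiting until all coordinates
have been replaced gives $\tmix\le\lceil r\log4n\rceil$.

\emph{(c) The lazy walk on an expander.} Take the $6$-regular graph of girth greater
than $g$ from Lemma \ref{lem:lps}. The walk stays put with probability $1/2$ and
otherwise moves to a uniform neighbor. It is reversible, with
$\trel\le2/(1-\sqrt5/3)\le8$, and $\tmix\le Cg$ by Lemma \ref{lem:mix}.

\section{Markov chain gradient descent in Hilbert spaces}\label{sec:main}
Let $W$ be a real separable Hilbert space. Let $V_z:W\to\R$, $z\in Z$, be
differentiable losses with $(z,w)\mapsto\nabla V_z(w)$ measurable. Starting from a
fixed $w_1\in W$, we study
\begin{equation}\label{eq:alg}
w_{t+1}=w_t-\gamma_t\nabla V_{z_t}(w_t).
\end{equation}

\begin{assumption}\label{A1}
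There are $w^\star\in W$ and $\sigma\ge0$ such that
$\int\nabla V_z(w^\star)\,d\rho(z)=0$ and $\|\nabla V_z(w^\star)\|\le\sigma$ for all $z$.
\end{assumption}

\begin{assumption}\label{A2}
Each $V_z$ is convex and has an $\eta$-Lipschitz gradient. For some
$\kappa\in(0,\eta]$ and all $w\in W$,
\[
\int\ip{\nabla V_z(w)}{w-w^\star}\,d\rho(z)\ge\kappa\|w-w^\star\|^2 .
\]
We write $\alpha=\kappa/\eta$.
\end{assumption}

The last inequality holds if the mean loss is $\kappa$-strongly convex. The step sizes
are
\begin{equation}\label{eq:steps}
\gamma_t=h_t/\eta,\qquad h_t=h_1t^{-\theta},\qquad 0<h_1\le1,\qquad0\le\theta<1 ,
\end{equation}
so constant steps are included. For a random vector we write
$\|x\|_2=(\E\|x\|^2)^{1/2}$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{A1} and \ref{A2}, for every initial distribution of the chain
and every $t\ge1$,
\[
\|w_{t+1}-w^\star\|_2\le\mathcal E_{\mathrm{init}}(t)+\mathcal E_{\mathrm{samp}}(t),
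\]
where, with $T$ as in \eqref{eq:T},
\begin{align*}
\mathcal E_{\mathrm{init}}(t)&=C\exp\Big(-\frac{t}{C\,T(h_t)}\Big)
 \Big(\|w_1-w^\star\|+\sigma\sum_{i=1}^t\gamma_i\Big),\\
\mathcal E_{\mathrm{samp}}(t)&=C\sigma\gamma_t\sqrt{\trel(1+h_t\trel)\,T(h_t)} .
\end{align*}
\end{theorem}

The exponent in $\mathcal E_{\mathrm{init}}$ is optimal for all step sizes
simultaneously.

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1/16$ and let $1\le r\le m$ be integers. There are a finite Markov chain
with $\trel\le Cr$ and $\tmix\le Cm$, and quadratic losses on $\ell^2$ satisfying
Assumptions \ref{A1} and \ref{A2} with $\sigma=0$, $\eta=1$ and $\kappa=\alpha$, with
the following property. For all step sizes \eqref{eq:steps} and every $t$, some initial
state and some $w_1\ne w^\star$ give
\[
\E\|w_{t+1}-w^\star\|^2\ge
\exp\Big(-\frac{Ct}{(1-\theta)\,T(h_t;r,m)}\Big)\|w_1-w^\star\|^2 .
\]
For constant steps the initial state and $w_1$ do not depend on $t$. If
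$m\ge r\log(r/\alpha)$, the chain can be chosen reversible.
\end{theorem}

In finite dimension, reversible chains do much better.

\begin{theorem}\label{thm:finite}
Let $\dim W=N<\infty$ and let the chain be reversible. Suppose that the losses are
quadratic and satisfy Assumptions \ref{A1} and \ref{A2} with $\sigma=0$. For a constant
step $h_t=h\le1$ and every initial distribution,
\[
\E\|w_{t+1}-w^\star\|^2\le\Big[2^{-\lfloor t/(2\tmix)\rfloor}
+\sqrt N\exp\Big(-\frac{\alpha t}{14(h^{-1}+\trel)}\Big)\Big]\|w_1-w^\star\|^2 .
\]
\end{theorem}

We record three consequences. First, let $h_\star=1/(\trel+\sqrt\alpha\,\tmix)$. If
$h_t\le h_\star$, then
\begin{equation}\label{eq:small}
T(h_t)\le\frac2{\kappa\gamma_t},\qquad
\mathcal E_{\mathrm{samp}}(t)\le C\sigma\sqrt{\frac{\trel\gamma_t}{\kappa}} .
\end{equation}
A suitable constant step therefore reaches mean square error $\varepsilon$ after
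\[
O\Big(\frac{\trel}{\alpha}+\frac{\tmix}{\sqrt\alpha}
+\frac{\sigma^2\trel}{\kappa^2\varepsilon}\Big)
\]
iterations, up to one logarithmic factor. The sample error in \eqref{eq:small} has the
right order. Indeed, for $V_z(w)=\kappa w^2/2+\sigma zw$ on the noisy cube with $n=1$,
the limiting variance is at least $\sigma^2r\gamma/(4\kappa)$ when $\kappa\gamma r\le1$.

Second, take $\sigma=0$ and the steps $\gamma_t=1/(\eta t^\theta)$ of \cite{RS}. Solving
$t\asymp T(t^{-\theta})$ shows that the worst-case time to halve the error is, up to
constants depending on $\theta$,
\[
\alpha^{-1/(1-\theta)}+\big(\trel^2/\alpha+\tmix^2\big)^{1/(1+\theta)} .
\]

Third, the term $h\tmix^2$ is not a cost of starting away from equilibrium. The chain
in Theorem \ref{thm:lower} is finite, so a stationary start selects the bad initial
state with positive probability. For constant steps the slow exponential rate then
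persists for all time.

We prepare the proofs with four propositions. Translating $W$ and dividing the losses
by $\eta$, we assume from now on that $w^\star=0$, $\eta=1$, $\kappa=\alpha$ and
$\gamma_t=h_t$. This does not change the products $\sigma\gamma_t$. Put
\[
\xi(z)=\nabla V_z(0),\qquad G_z(w)=\nabla V_z(w)-\xi(z),\qquad q_z(w)=\ip{G_z(w)}{w},
\]
and let $\bar G$ and $\bar q$ be the $\rho$-means of $G_z$ and $q_z$. Then $G_z(0)=0$
and $\bar q(w)\ge\alpha\|w\|^2$. By Lemma \ref{lem:coco},
\begin{equation}\label{eq:energy}
\|G_z(w)\|^2\le q_z(w),\qquad
\|w-hG_z(w)\|^2\le\|w\|^2-hq_z(w)\quad(0\le h\le1).
\end{equation}
By Jensen's inequality the same holds for $\bar G$ and $\bar q$. The convex function
$D(w)=V_z(w)-V_z(0)-\ip{\xi(z)}w$ has gradient $G_z$ and satisfies $0\le D\le q_z$.
Hence $\ip{G_z(w)}{u-w}\le D(u)-D(w)\le q_z(u)$, that is,
\begin{equation}\label{eq:young}
\ip{G_z(w)}{u}\le q_z(w)+q_z(u).
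\end{equation}
The noiseless iteration is
\begin{equation}\label{eq:free}
x_{t+1}=x_t-h_tG_{z_t}(x_t),
\end{equation}
and $\|x_t\|$ is nonincreasing along it.

In the next three propositions we fix $h\in(0,1]$ and allow arbitrary deterministic
steps with
\begin{equation}\label{eq:adm}
h\le h_t\le\min\{2h,1\}.
\end{equation}
There, and in the proof of Theorem \ref{thm:upper}, we write $r=\trel$, $m=\tmix$,
$\Lambda=1+hr$ and $T=T(h)$. The inequality $2ab\le a^2+b^2$ gives
\begin{equation}\label{eq:elem}
m\Lambda\le T,\qquad r\le T,\qquad \frac{\Lambda^2}{\alpha h}\le2T .
\end{equation}

The first proposition is the main step. Its initial vector may be correlated with the
chain in any way, provided that its mean is not small.

\begin{proposition}\label{prop:mean}
Let $(z_t)$ be stationary and Markov with respect to a filtration $(\mathcal F_t)$. Let
$x_1$ be $\mathcal F_1$-measurable, with $\|x_1\|\le1$ and $\|\E x_1\|\ge1/2$. Put
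$n=\lceil320\Lambda/(\alpha h)\rceil$. Then the iteration \eqref{eq:free} satisfies
\[
\E\|x_1\|^2-\E\|x_{n+1}\|^2\ge2^{-16}/\Lambda .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:energy}, the left side is at least $L=\sum_{t=1}^nh_t\E q_{z_t}(x_t)$, and
\begin{equation}\label{eq:incr}
\sum_{t=1}^n\|x_{t+1}-x_t\|_2^2\le2hL .
\end{equation}
Put $\beta=h/(64\Lambda)$ and $s=1/(1536\Lambda)$. Define a deterministic path by
\[
u_1=s\,\frac{\E x_1}{\|\E x_1\|},\qquad u_{t+1}=u_t-\beta\bar G(u_t).
\]
It satisfies
$\|u_{t+1}\|^2\le\|u_t\|^2-\beta\bar q(u_t)\le(1-\alpha\beta)\|u_t\|^2$. Since
$n\alpha\beta\ge5$,
\begin{equation}\label{eq:path}
\sum_{t\ge1}\bar q(u_t)\le\frac{s^2}\beta,\qquad \|u_{n+1}\|\le\frac s8 .
\end{equation}
Let $\phi_t(z)=\bar G(u_t)-G_z(u_t)$. This function has mean zero, and
$\|\phi_t\|_{L^2(\rho)}^2\le\bar q(u_t)$. We have
\begin{multline}\label{eq:pair}
\ip{x_t}{u_t}-\ip{x_{t+1}}{u_{t+1}}\\
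=\beta\ip{G_{z_t}(u_t)}{x_t}+h_t\ip{G_{z_t}(x_t)}{u_{t+1}}+\beta\ip{\phi_t(z_t)}{x_t}.
\end{multline}
Take expectations and sum over $1\le t\le n$. By \eqref{eq:path}, the left side gives at
least $s/2-s/8=3s/8$.

To the first two terms on the right we apply \eqref{eq:young}. Since $z_t\sim\rho$ and
$\beta\le h\le h_t\le2h$, their total is at most
\[
2L+3h\sum_{t\ge1}\bar q(u_t)\le2L+192\Lambda s^2=2L+\frac s8 .
\]

For the last term, let $j\le t$ and let $y$ be $\mathcal F_j$-measurable and square
integrable. The Markov property gives
\[
\E\ip{\phi_t(z_t)}{y}=\E\ip{(P^{t-j}\phi_t)(z_j)}{y}
\le\varrho_{t-j}\|\phi_t\|_{L^2(\rho)}\|y\|_2 .
\]
Apply this to each summand of $x_t=x_1+\sum_{j=2}^t(x_j-x_{j-1})$. We have
$\sum\varrho_k^2\le\sum\varrho_k=r$. The Cauchy--Schwarz inequality, Young's convolution
inequality, \eqref{eq:incr} and \eqref{eq:path} now yield
\begin{align*}
\beta\sum_{t=1}^n\E\ip{\phi_t(z_t)}{x_t}
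&\le\beta\sum_{t=1}^n\|\phi_t\|_{L^2(\rho)}
 \Big(\varrho_{t-1}+\sum_{j=2}^t\varrho_{t-j}\|x_j-x_{j-1}\|_2\Big)\\
&\le s\sqrt\beta\,\big(\sqrt r+r\sqrt{2hL}\big)
\le\frac s8\big(1+\sqrt{2\Lambda L}\big).
\end{align*}
The last step uses $\beta r\le1/64$ and $hr\le\Lambda$.

Altogether, $s/8\le2L+(s/8)\sqrt{2\Lambda L}$. If $L<s/32$, both terms on the right are
less than $s/16$, which is impossible. Hence $L\ge s/32\ge2^{-16}/\Lambda$.
\end{proof}

\begin{proposition}\label{prop:contract}
Let $C_0=2^{26}$. For every initial state $z_1$, every $x_1\in W$ and every $t\ge0$, the
iteration \eqref{eq:free} satisfies
\[
\E\|x_{t+1}\|^2\le2e^{-t/(C_0T)}\|x_1\|^2 .
\]
\end{proposition}

\begin{proof}
Let $n$ be as in Proposition \ref{prop:mean}. By \eqref{eq:elem},
$(m+n)\Lambda\le643T$. We claim that there is $k\in\{m,m+n\}$, depending on $z_1$, $x_1$
and the steps, such that
\begin{equation}\label{eq:claim}
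\E\|x_{k+1}\|^2\le e^{-k/(C_0T)}\|x_1\|^2 .
\end{equation}
The case $x_1=0$ is trivial. Replacing $V_z(w)$ by $R^{-2}V_z(Rw)$ preserves Assumption
\ref{A2}, so we may take $\|x_1\|=1$. Put $L_0=1-\E\|x_{m+1}\|^2$.

If $L_0\ge1/(32hm)$, then $L_0\ge m/(32T)$, and \eqref{eq:claim} holds with $k=m$.

Otherwise, \eqref{eq:energy} gives
\[
\|x_{m+1}-x_1\|_2^2\le m\sum_{t=1}^m\|x_{t+1}-x_t\|_2^2\le2hmL_0\le\frac1{16}.
\]
By Lemma \ref{lem:couple}, from time $m+1$ on the chain agrees with a stationary chain
$(z_t')$ on an event $E\in\mathcal F_{m+1}$ of probability at least $3/4$. Because
$G_z(0)=0$, the vectors $\mathbf 1_Ex_t$, $t>m$, obey \eqref{eq:free} with $z'_t$ in
place of $z_t$. Moreover,
\[
\ip{\E[\mathbf 1_Ex_{m+1}]}{x_1}\ge\mathbb P(E)-\|x_{m+1}-x_1\|_2\ge\frac12 .
\]
So Proposition \ref{prop:mean} applies to $\mathbf 1_Ex_t$. The norm does not increase
off $E$ either, and we obtain
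\[
\E\|x_{m+n+1}\|^2\le1-\frac{2^{-16}}{\Lambda}\le1-\frac{m+n}{C_0T}.
\]
This proves \eqref{eq:claim} with $k=m+n$.

We conclude by induction on $t$, simultaneously for all initial conditions and all steps
satisfying \eqref{eq:adm}. If $t<m+n$, then $2e^{-t/(C_0T)}\ge1$ and there is nothing to
prove. If $t\ge m+n$, condition on $z_1,\dots,z_{k+1}$, apply the induction hypothesis
to the remaining $t-k$ steps, and use \eqref{eq:claim}.
\end{proof}

\begin{proposition}\label{prop:noise}
Let $(z_t)$ be stationary and Markov with respect to $(\mathcal F_t)$, and let the steps
be nonincreasing. Start \eqref{eq:alg} and \eqref{eq:free} at the same bounded
$\mathcal F_1$-measurable point. Then
\[
\|w_{k+1}-x_{k+1}\|_2\le\sigma h\big(\sqrt{8kr\Lambda}+4r\big).
\]
\end{proposition}

\begin{proof}
Let $g=\sum_{j\ge0}P^j\xi$. Then $g-Pg=\xi$ and $\|g\|_{L^2(\rho)}\le r\sigma$. Put
$g_t=g(z_t)$ and $e_{t+1}=g_{t+1}-(Pg)(z_t)$. We have
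$\xi(z_t)=g_t-g_{t+1}+e_{t+1}$ and $\E[e_{t+1}\mid\mathcal F_t]=0$, and
\[
\E\|e_{t+1}\|^2=\|g\|_{L^2(\rho)}^2-\|Pg\|_{L^2(\rho)}^2
=\ip{\xi}{g+Pg}_{L^2(\rho)}\le2r\sigma^2 .
\]
Set $y_t=w_t-x_t-h_tg_t$ and $\Delta_t=G_{z_t}(w_t)-G_{z_t}(x_t)$. Then
\[
y_{t+1}=y_t-h_t\Delta_t-h_te_{t+1}+(h_t-h_{t+1})g_{t+1}.
\]
Lemma \ref{lem:coco} gives $\ip{\Delta_t}{w_t-x_t}\ge\|\Delta_t\|^2$. Since $h_t\le1$,
\[
\|y_t-h_t\Delta_t\|^2\le\|y_t\|^2-h_t\|\Delta_t\|^2+2h_t^2\ip{\Delta_t}{g_t}
\le\|y_t\|^2+h_t^3\|g_t\|^2 .
\]
The vector $y_t-h_t\Delta_t$ is $\mathcal F_t$-measurable, hence orthogonal to $e_{t+1}$
in $L^2$. With $v=8h^2r\Lambda\sigma^2$ it follows that
\[
\|y_{t+1}\|_2\le(\|y_t\|_2^2+v)^{1/2}+(h_t-h_{t+1})r\sigma .
\]
As $\|y_1\|_2\le h_1r\sigma$, induction gives
$\|y_{k+1}\|_2\le\sqrt{kv}+(2h_1-h_{k+1})r\sigma$. Adding
$\|h_{k+1}g_{k+1}\|_2\le h_{k+1}r\sigma$ and using $h_1\le2h$ completes the proof.
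Condition \eqref{eq:adm} was needed only for $h_1,\dots,h_k$.
\end{proof}

The last proposition is a criterion for slow convergence.

\begin{proposition}\label{prop:slow}
Let $Z$ be finite and $V_z(w)=\frac12\|Q(z)w\|^2$, where $Q(z)\ne I$ are orthogonal
projections. Suppose that $\varepsilon>0$ and bounded operators $B(z)$ from $W$ to a
Hilbert space satisfy, for all $z$ and $w$,
\begin{gather}
B(z)Q(z)=B(z),\qquad\|B(z)w\|\ge\tfrac12\|Q(z)w\|,\label{eq:B1}\\
\sum_{z'}P(z,z')\|B(z')w\|^2\le\big(\|B(z)w\|+\varepsilon\|w\|\big)^2.\label{eq:B2}
\end{gather}
Let $1\ge h_1\ge\dots\ge h_t\ge8\varepsilon$, fix $z_1$, and let $w_1$ be a unit vector
in $\ker Q(z_1)$. Then $\E\|w_{t+1}\|^2\ge\exp(-32t\varepsilon^2/h_t)$.
\end{proposition}

\begin{proof}
Put $a_j=\E\|w_j\|^2$ and $b_j=\E\|B(z_j)w_j\|^2$. The vector
$w_{j+1}=w_j-h_jQ(z_j)w_j$ is determined by $z_1,\dots,z_j$, and
$B(z_j)w_{j+1}=(1-h_j)B(z_j)w_j$. From \eqref{eq:B1}, and from \eqref{eq:B2} with the
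convexity of the square,
\[
a_{j+1}\ge a_j-8h_jb_j,\qquad
b_{j+1}\le(1-h_j)b_j+\frac{\varepsilon^2}{h_j}a_{j+1}.
\]
The numbers $\delta_j=2\varepsilon^2/h_j^2$, $j\le t$, are nondecreasing and at most
$1/32$. We show by induction that $b_j\le\delta_ja_j$, starting from $b_1=0$. If this
holds for $j$, then $a_{j+1}\ge(1-8h_j\delta_j)a_j\ge(1-h_j/2)a_j$, and so
\[
b_{j+1}\le\Big(\frac{1-h_j}{1-h_j/2}+\frac{h_j}2\Big)\delta_ja_{j+1}
\le\delta_ja_{j+1}.
\]
This completes the induction. Hence $a_{t+1}\ge\prod_{j\le t}(1-16\varepsilon^2/h_j)$,
and we use $1-x\ge e^{-2x}$ on $[0,1/2]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Fix $t$, and put $h=h_t$ and $t_0=\lceil t/2\rceil$. The steps with indices in $[t_0,t]$
satisfy \eqref{eq:adm}. By \eqref{eq:energy}, $\|w_{j+1}\|\le\|w_j\|+h_j\sigma$. All
iterates up to time $t+1$ thus have norm at most $R=\|w_1\|+\sigma\sum_{i\le t}h_i$.

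Use Lemma \ref{lem:couple} to couple the chain with a stationary chain from time $t_0$
on. Let $w'_j$ be the iteration \eqref{eq:alg} driven by the stationary chain, with
$w'_{t_0}=w_{t_0}$. Then
\[
\|w_{t+1}\|_2\le\|w'_{t+1}\|_2+R\sqrt{d(t_0-1)},\qquad
d(t_0-1)\le2\cdot2^{-t/(2m)} .
\]

Let $k_0=\lceil3C_0T\rceil$. Proposition \ref{prop:contract}, applied conditionally on
the past, shows that $k_0$ noiseless steps at least halve the norm $\|\cdot\|_2$. By
Proposition \ref{prop:noise} and $r\le T$, the noise changes the result of at most $k_0$
steps by at most $b=C\sigma h\sqrt{r\Lambda T}$ in this norm. Hence
\[
\|w'_{j+k_0}\|_2\le\tfrac12\|w'_j\|_2+b\qquad(t_0\le j\le t+1-k_0).
\]
There are at least $\lfloor t/(2k_0)\rfloor$ complete blocks of $k_0$ steps, and a last
incomplete block adds at most $b$. Therefore
$\|w'_{t+1}\|_2\le2^{-\lfloor t/(2k_0)\rfloor}R+3b$. Since $m\le T$ and $k_0\le CT$, the
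theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We construct three families of projections that satisfy the hypotheses of Proposition
\ref{prop:slow} together with
\begin{equation}\label{eq:coercive}
\int\|Q(z)w\|^2\,d\rho(z)\ge\alpha\|w\|^2 ,
\end{equation}
and then combine them.

\emph{Step 1: an expander, with $\varepsilon=5/m$.}
Put $\ell=m+1$ and take chain (c) of Section \ref{sec:examples} with girth greater than
$2\ell+2$. Then $\trel\le8$ and $\tmix\le Cm$. Let $p:\mathbb T\to Z$ be the covering of
the graph by the $6$-regular tree, and let $W=\ell^2(\mathbb T)$. Fix an end of the
tree, and let $v^{(k)}$ be the vertex $k$ steps from $v$ towards this end. Define the
unit vectors
\[
\zeta_v=\sqrt{\frac2\ell}\,\sum_{k=0}^{\ell}\sin\Big(\frac{\pi k}\ell\Big)\,
\delta_{v^{(k)}} .
\]
If $v$ and $v'$ are adjacent, then $v'=v^{(1)}$ or $v=v'^{(1)}$. The vector
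$\zeta_v-\zeta_{v'}$ then has at most $\ell$ nonzero entries, each of modulus at most
$\sqrt{2/\ell}\,\pi/\ell$. So $\|\zeta_v-\zeta_{v'}\|\le5/m$.

Distinct points of a fiber $p^{-1}(z)$ are more than $2\ell+2$ apart, so the balls of
radius $\ell+1$ around them are disjoint. In particular,
\[
\Pi(z)=\sum_{p(v)=z}\zeta_v\otimes\zeta_v
\]
is a nonzero orthogonal projection. Let $z'$ be adjacent to $z$. Each $v\in p^{-1}(z)$
has exactly one neighbor $v'\in p^{-1}(z')$, and $v\mapsto v'$ is a bijection between the
fibers. Both $\zeta_v$ and $\zeta_{v'}$ are supported in the ball of radius $\ell+1$
around $v$. Thus $\Pi(z)-\Pi(z')$ is the orthogonal direct sum of the operators
$\zeta_v\otimes\zeta_v-\zeta_{v'}\otimes\zeta_{v'}$, and
\[
\|\Pi(z)-\Pi(z')\|\le\sup_v\|\zeta_v-\zeta_{v'}\|\le5/m .
\]
Hence $B(z)=Q(z)=I-\Pi(z)$ satisfies \eqref{eq:B1} and \eqref{eq:B2}.

The range of $\Pi(z)$ is supported on the vertices $u$ with
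$\operatorname{dist}(p(u),z)\le\ell$. By the girth condition, a ball of radius $\ell+1$
in the graph has at least five times as many vertices as the concentric ball of radius
$\ell$. Each $u$ therefore lies in this support for at most a fifth of all $z$. So
$\int\|\Pi(z)w\|^2d\rho\le\|w\|^2/5$, and \eqref{eq:coercive} holds even with $4/5$ in
place of $\alpha$.

\emph{Step 2: the noisy cube, with $\varepsilon=7\sqrt\alpha/r$.}
Take chain (b) with $n=\lceil r/\alpha\rceil$. Then $\trel=r$ and
$\tmix\le Cr\log(r/\alpha)$. Let $W$ be the $\ell^2$ space over the finite words in the
letters $1,\dots,n$, and let $S_i\delta_\omega=\delta_{i\omega}$. The $S_i$ are isometries
with orthogonal ranges, so $\sum_i\|S_i^*w\|^2\le\|w\|^2$ and
$S(z)=n^{-1/2}\sum_iz^iS_i$ is an isometry for every
$z=(z^1,\dots,z^n)\in\{-1,1\}^n$. Put $b=2\sqrt\alpha\le1/2$ and
\[
B(z)=S(z)^*-bI .
\]
Let $Q(z)$ be the projection onto $(\ker B(z))^\perp$. Since
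$S(z)^*\delta_\emptyset=0$, the nonzero vector $(I-bS(z))^{-1}\delta_\emptyset$ lies in
$\ker B(z)$, so $Q(z)\ne I$.

We have $\|B(z)^*y\|\ge\|y\|/2$. The range of $B(z)^*$ is therefore closed and equals the
range of $Q(z)$. Writing $Q(z)w=B(z)^*y$ gives
\[
\|Q(z)w\|^2=\ip{B(z)w}{y}\le2\|B(z)w\|\,\|Q(z)w\|,
\]
which proves \eqref{eq:B1}. Next, $\int S(z)\,d\rho=0$ gives
$\int\|B(z)w\|^2d\rho\ge b^2\|w\|^2$. Together with $\|B(z)w\|\le2\|Q(z)w\|$, this proves
\eqref{eq:coercive}.

Given $z$, the coordinates of the next state $z'$ are independent, with means
$(1-1/r)z^i$ and variances at most $2/r$. So $B(z')w$ has conditional mean
$(1-1/r)B(z)w-(b/r)w$. Its mean squared deviation from this vector is at most
\[
\frac2{nr}\sum_i\|S_i^*w\|^2\le\frac{b^2}{r^2}\|w\|^2 .
\]
The left side of \eqref{eq:B2} is thus at most $(\|B(z)w\|+2b\|w\|/r)^2$, and
$2b/r\le\varepsilon$.

\emph{Step 3: the lifted walk, with $\varepsilon=7\sqrt\alpha/r$.}
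Take chain (a) with $n=r+1$, so that $\trel$ and $\tmix$ are at most $Cr$. The function
$f(z)=\cos(\pi z/n)$ has mean $0$ and mean square $1/2$, and it changes by at most
$\pi/n$ in one step. On $W=\R^2$, again with $b=2\sqrt\alpha$, let
$B(z)w=\ip{(-bf(z),1)}{w}$, and let $Q(z)$ project onto the span of $(-bf(z),1)$. Then
\eqref{eq:B1} holds. Also $\|B(z')-B(z)\|\le\pi b/n\le\varepsilon$ for every possible
transition, which gives \eqref{eq:B2}. Finally, for $w=(w',w'')$,
\[
\int\|Q(z)w\|^2d\rho\ge\frac{b^2(w')^2/2+(w'')^2}{1+b^2}\ge\alpha\|w\|^2 .
\]

\emph{Step 4: combination.}
Let $(W_1,Q_1)$ come from Step 1. Let $(W_2,Q_2)$ come from Step 2 if
$m\ge r\log(r/\alpha)$, and from Step 3 otherwise. Run the two chains independently. For
the product chain, $\varrho_k$ is the larger of the two individual values and $d(k)$ is
at most the sum of the two. Hence $\trel\le Cr$ and $\tmix\le Cm$, and the product is
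reversible if Step 2 is used. On $\R\oplus W_1\oplus W_2$ put
\[
V_{(z,z')}(a,x,y)=\frac\alpha2a^2+\frac12\|Q_1(z)x\|^2+\frac12\|Q_2(z')y\|^2 .
\]
Assumptions \ref{A1} and \ref{A2} hold with $\sigma=0$, $\eta=1$ and $\kappa=\alpha$, and
the three components evolve separately.

Write $h=h_t$ and $\varepsilon=\min\{5/m,7\sqrt\alpha/r\}$. Then
\[
T(h;r,m)\le\frac1{\alpha h}+\frac{74h}{\varepsilon^2}.
\]
Suppose that $h/\varepsilon^2\le64/(\alpha h)$, so that $T(h;r,m)\le C/(\alpha h)$.
Starting at $(1,0,0)$ gives
\[
\|w_{t+1}\|^2=\prod_{j\le t}(1-\alpha h_j)^2
\ge\exp\Big(-\frac{4\alpha th}{1-\theta}\Big),
\]
as required. In the opposite case $h\ge8\varepsilon$ and
$T(h;r,m)\le75h/\varepsilon^2$. We then apply Proposition \ref{prop:slow} in the
component that attains the minimum in the definition of $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
We use the second moment recursion for Markov jump linear systems \cite{CFM} and
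estimate it as in the analysis of walks on expanders; compare \cite{GLSS}.

\begin{proof}
Here $\nabla V_z(w)=A(z)w$ with $0\le A(z)\le I$ and $\int A\,d\rho\ge\alpha I$. Assume
$\|w_1\|=1$ and put $k=\lfloor t/2\rfloor$. By Lemma \ref{lem:couple}, from time $k+1$ on
the chain agrees with a stationary chain $(z'_j)$ on an event $E$ with
$\mathbb P(E^c)\le2^{-\lfloor t/(2\tmix)\rfloor}$. For $j>k$ define
\[
M_j(z)=\E[\mathbf 1_E\,w_j\otimes w_j\mid z'_j=z].
\]
Let $\mathcal H$ be the $L^2(\rho)$ space of matrix-valued functions with the
Hilbert--Schmidt norm. Then $\|M_{k+1}\|_{\mathcal H}\le1$. By the Markov property and
reversibility, $M_{j+1}=PF$, where $F=(I-hA)M_j(I-hA)$. Write $F=\bar F+F^\circ$ with
$\bar F=\int F\,d\rho$.

In an eigenbasis of $A(z)$, the inequality $(1+x)(1-x)^2\le1$ on $[0,1]$ gives the first
of the bounds
\[
\|M_j\|_{\mathcal H}^2-\|F\|_{\mathcal H}^2\ge h\|A^{1/2}F\|_{\mathcal H}^2,\qquad
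\|F\|_{\mathcal H}^2-\|M_{j+1}\|_{\mathcal H}^2\ge\frac{\|F^\circ\|_{\mathcal H}^2}{\trel}.
\]
The second follows from $1-\varrho_1^2\ge1/\trel$. Moreover,
$\sqrt\alpha\|\bar F\|_{\mathcal H}\le\|A^{1/2}\bar F\|_{\mathcal H}
\le\|A^{1/2}F\|_{\mathcal H}+\|F^\circ\|_{\mathcal H}$. Therefore
\begin{align*}
\alpha\|M_{j+1}\|_{\mathcal H}^2\le\alpha\|F\|_{\mathcal H}^2
&\le2\|A^{1/2}F\|_{\mathcal H}^2+3\|F^\circ\|_{\mathcal H}^2\\
&\le3(h^{-1}+\trel)\big(\|M_j\|_{\mathcal H}^2-\|M_{j+1}\|_{\mathcal H}^2\big).
\end{align*}
Put $x=\alpha/(3(h^{-1}+\trel))\le1/6$. Iterating over the $t-k\ge t/2$ remaining steps,
\[
\E[\mathbf 1_E\|w_{t+1}\|^2]=\int\operatorname{tr}M_{t+1}\,d\rho
\le\sqrt N\,\|M_{t+1}\|_{\mathcal H}\le\sqrt N\,(1+x)^{-t/4}.
\]
We conclude with $\log(1+x)\ge6x/7$ and the bound $\|w_{t+1}\|\le1$ on $E^c$.
\end{proof}

\begin{remark}
The resulting factor $\log N$ in the number of steps has the right order. Take the
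expander of Step 1 with $h=1$ and $m$ large. By Proposition \ref{prop:slow}, the mean
square error is still at least $1/2$ at a time $t\asymp m^2$. The vectors that can be
reached in $t$ steps span a subspace of dimension $N\le7^t$. Restricting the losses to
this subspace preserves the assumptions and the first $t$ steps. So at least order
$\log N$ steps are needed, although $\trel\le8$, $\alpha=4/5$ and $\tmix\le C\sqrt t$.
\end{remark}

\section{Application to projection methods and regularized learning}\label{sec:app}
We first consider a method that has no curvature bound at single samples. Let $H_z$ be a
measurable family of closed convex subsets of $W$ with a common point $w^\star$, and let
$w_{t+1}$ be the projection of $w_t$ onto $H_{z_t}$. For affine subspaces this is the
block Kaczmarz method in Markov order.

\begin{proposition}
Suppose that $\int\operatorname{dist}(w,H_z)^2d\rho\ge\alpha\|w-w^\star\|^2$ for all $w$,
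with $\alpha\in(0,1]$. Then, for every initial distribution,
\[
\E\|w_{t+1}-w^\star\|^2\le
2\exp\Big(-\frac{t}{C(\trel^2/\alpha+\tmix^2)}\Big)\|w_1-w^\star\|^2 .
\]
\end{proposition}

\begin{proof}
The loss $V_z=\frac12\operatorname{dist}(\cdot,H_z)^2$ is convex. Its gradient is the
identity minus the projection onto $H_z$, which is $1$-Lipschitz, and
$\ip{\nabla V_z(w)}{w-w^\star}\ge\operatorname{dist}(w,H_z)^2$. Apply Proposition
\ref{prop:contract} with $h=1$.
\end{proof}

The examples in Steps 1--3 above are of this form, so both terms in the denominator are
needed.

Next let $K$ be a Mercer kernel on a compact metric space $X$, with $K(x,x)\le C_K^2$ and
reproducing kernel Hilbert space $\mathcal H_K$. Let $z_t=(x_t,y_t)$ be a Markov chain on
$X\times[-M,M]$. The online regularized algorithm of \cite{SY,RS} is
\[
f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad f_1=0 .
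\]
Let $f_\lambda$ minimize $\int(f(x)-y)^2d\rho+\lambda\|f\|_K^2$ over $\mathcal H_K$. Put
$\eta=\lambda+C_K^2$ and $\alpha=\lambda/\eta$.

\begin{proposition}
Let $\gamma_t=1/(\eta t^\theta)$ with $0<\theta<1$, and let
$t^\theta\ge\trel+\sqrt\alpha\,\tmix$. For every initial distribution and
$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|f_{t+1}-f_\lambda\|_K\le\frac{CM}{\sqrt\delta}
\Big(\frac{t}{\sqrt\lambda}\,e^{-\alpha t^{1-\theta}/C}
+\frac{\sqrt\eta}{\lambda}\sqrt{\frac{\trel}{t^\theta}}\Big).
\]
\end{proposition}

\begin{proof}
The losses $V_z(f)=\frac12(f(x)-y)^2+\frac\lambda2\|f\|_K^2$ satisfy Assumption \ref{A2}
with $\kappa=\lambda$ and $w^\star=f_\lambda$. Comparison with $f=0$ gives
$\|f_\lambda\|_K\le M/\sqrt\lambda$. Hence
$\|\nabla V_z(f_\lambda)\|_K\le\eta M/\sqrt\lambda+MC_K$, and Assumption \ref{A1} holds
with $\sigma=2\eta M/\sqrt\lambda$. Apply Theorem \ref{thm:upper}, \eqref{eq:small} and
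Markov's inequality.
\end{proof}

For small $\lambda$ and $\theta>1/2$, the sample error stated in \cite{RS} is of order
$\lambda^{-(2-\theta)/(2-2\theta)}\sqrt{\tmix/t^\theta}$. Here the power of $\lambda$ is
$-1$ for every $\theta$, and the relaxation time replaces the mixing time.

\section{Conclusion}
The contraction of Markov chain gradient descent in a Hilbert space is governed by two
time scales of the chain. The relaxation time interacts with the condition number and
the noise. The mixing time adds the separate cost $h\tmix^2$. For quadratic losses,
reversibility removes the squared dependence on both scales in every fixed dimension,
but not in infinite dimension.

Our lower bounds concern the iteration \eqref{eq:alg} with the steps \eqref{eq:steps},
not arbitrary algorithms. For reversible chains in the range
$r\le m<r\log(r/\alpha)$, using a smaller value of $r$ in the construction determines the
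time scale only up to a factor $\log^2(r/\alpha)$. We have also not shown that
$\mathcal E_{\mathrm{samp}}$ is sharp for steps larger than $h_\star$.

\appendix
\section{Some established results}\label{app}

\begin{lemma}\label{lem:mix}
For all $k\ge0$ we have $d(k)\le2^{-\lfloor k/\tmix\rfloor}$, and $\trel\le7\tmix$. For a
finite irreducible reversible chain,
$\tmix\le\lceil\trel\log(4/\min_z\rho(z))\rceil$.
\end{lemma}

The first and last statements are in \cite[Chapters 4 and 12]{LP}. For the second, the
operator $f\mapsto P^kf-\int f\,d\rho$ has norm at most $2$ on $L^1(\rho)$ and at most
$2d(k)$ on $L^\infty(\rho)$. Interpolation gives
$\varrho_k\le2\cdot2^{-\lfloor k/\tmix\rfloor/2}$, and we sum over $k$.

\begin{lemma}\label{lem:couple}
Let $(z_t)$ have any initial distribution and let $k\ge0$. On an enlarged probability
space there are a filtration $(\mathcal F_t)_{t>k}$ with
$\sigma(z_1,\dots,z_t)\subset\mathcal F_t$, a stationary chain $(z'_t)_{t>k}$ that is
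Markov with kernel $P$ for this filtration, and an event $E\in\mathcal F_{k+1}$ with
$\mathbb P(E)\ge1-d(k)$ on which $z'_t=z_t$ for all $t>k$.
\end{lemma}

This is the usual maximal coupling. Draw $z'_{k+1}\sim\rho$ maximally coupled to
$z_{k+1}$, using independent auxiliary randomness, and let $E=\{z'_{k+1}=z_{k+1}\}$. Let
the chains move together on $E$ and independently on $E^c$.

\begin{lemma}[Baillon--Haddad; see {\cite[Chapter 18]{BC}}]\label{lem:coco}
If $f$ is a convex function on a Hilbert space and $\nabla f$ is $1$-Lipschitz, then
\[
\|\nabla f(w)-\nabla f(u)\|^2\le\ip{\nabla f(w)-\nabla f(u)}{w-u}.
\]
\end{lemma}

\begin{lemma}[\cite{LPS}]\label{lem:lps}
For every integer $g\ge2$ there is a connected $6$-regular graph with girth greater than
$g$, with at most $e^{Cg}$ vertices, and with second largest adjacency eigenvalue at most
$2\sqrt5$.
\end{lemma}

One takes the Ramanujan graph $X^{5,q}$ for a prime $q\equiv1\pmod4$ with
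$5^g<q\le C5^g$. It has at most $q^3$ vertices and girth at least $2\log_5q$.

\end{document}
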